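\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of a Corrected Convergence Theorem for the Preferential Latent Space Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a text network every edge carries a document. The preferential latent space model of Zhang, Cai, Li, Niu and Zhang describes such data through latent positions and node-topic weights, and their main theorem asserts that projected gradient descent converges geometrically to within a statistical error of the truth. We show that this theorem is false as stated, and we give a short, self-contained proof of a corrected version for the same algorithm. The corrected version assumes quantitative identifiability, a tighter initialization that is accurate at every node, and a different signal strength condition. It uses a smaller step size, and its contraction factor depends on the conditioning instead of being below $1/2$. It attains the statistical error originally claimed when the topic supports are balanced and overlapping and the latent dimension is at most logarithmic in the number of nodes. The proof applies one linear contraction twice, to the whole error and to the error at a single node, and uses only elementary sub-Gaussian bounds.
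\end{abstract}

\section{Introduction}

Latent space models are a standard tool for the analysis of networks. Since the work of \citet{hoff}, they have been equipped with fast fitting algorithms \citep{mamayuan} and extended to networks with many layers \citep{zxz,macdonald}. Layers arise naturally when the edges are documents, because each topic defines a network of its own. For this setting, \citet{source} proposed the preferential latent space model, in which a node has one position for all topics and a separate weight for each topic.

The model is fitted by gradient descent, with the weights truncated and the positions normalized after each step. Theorem~1 of \citet{source} bounds the error of the $t$th iterate by a geometrically decreasing term plus a statistical error. As its authors describe it, the proof tracks the weights and the positions separately and develops a sharp spectral bound for random matrices along the lines of \citet{bvh}. Our aim is a simpler argument.

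The theorem cannot be proved at its stated strength, because it is false. Its hypotheses allow positions that have no effect on the data, and they allow initial values from which the algorithm never recovers. Its step size is also too large. Proposition~\ref{prop:counter} gives an example of each failure.

Our main contribution is a corrected theorem with a short proof. Theorem~\ref{thm:main} keeps the algorithm, the parameter space, the error metric and the probability of the original. It requires identifiability, a tighter and nodewise initialization, and a new signal strength condition, and it has a smaller step size and a slower geometric rate. We verify the identifiability condition for balanced and overlapping topic supports. In that case, if the latent dimension is $O(\log n)$ for a network of $n$ nodes, the statistical error is at most of the order originally claimed. Our initialization and signal conditions involve higher powers of the condition number and of the inverse edge density than the original ones. We do not show that these powers are needed.

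Several lines of work are related to ours. Measuring the error in a metric matched to the step sizes goes back, for network models, to \citet{mamayuan}, whose analysis projects the iterates onto a bounded set. The closest recent work is that of \citet{tian}, who justify omitting this projection in the single-layer model. Proving by induction that the iterates stay accurate both overall and row by row is an idea we take from \citet{mwcc}, who use leave-one-out sequences; see \citet{cuixu} and \citet{huanggu} for recent analyses of gradient descent in low-rank models. Our induction is deterministic and needs no auxiliary sequences. Hard thresholding and general nonconvex projections are studied by \citet{jain} and \citet{barberha}. Our comparison with \citet{source} is based on their main text, and we use nothing from their supplement.

Section~\ref{sec:model} recalls the model and treats identifiability, and Section~\ref{sec:est} recalls the algorithm. Section~\ref{sec:theory} states the original claim and the corrected theorem. Section~\ref{sec:counter} gives the counterexamples, and a short discussion follows. All proofs are in the supplement at the end of the paper.

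\section{Preferential Latent Space Model}\label{sec:model}

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ be the Euclidean, Frobenius and operator norms. For a matrix $M$, the vector $M_i$ is its $i$th row, $M_S$ consists of the rows in $S$, and $\|M\|_0$ counts its nonzero entries. An \emph{array} $A=(A^{(k)}_{ij})$ is a list of $K$ matrices of size $n\times n$. Arrays carry the Frobenius inner product and the entrywise product $\circ$, and $A^\top$ is taken layer by layer. The $i$th \emph{slice} of $A$ is $A_i=(A^{(k)}_{ij})_{j,k}$. Constants in $\precsim$ and $O(\cdot)$ are absolute unless we say otherwise.

There are $n\ge2$ nodes and $K$ topics. Nodes $i\le j$ exchange a fixed number $m_{ij}=m_{ji}\ge1$ of documents, and $y^{(k)}_{ijl}$ indicates whether the $l$th of them involves topic $k$. These indicators are independent Bernoulli variables with means $\psi(\Lambda^{(k)}_{ij})$, where $\psi(q)=1/(1+e^{-q})$ and
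\[
\Lambda^{(k)}_{ij}=a_i+a_j+z_{ik}^\top z_{jk},\qquad z_{ik}=W_{ik}u_i .
\]
The parameter is $\theta=(a,W,U)$, where $a\in\mathbb R^n$, $W\in\mathbb R_+^{n\times K}$, and $U\in\mathbb R^{n\times d}$ has unit rows $u_i$. Let $Z_k$ be the matrix with rows $z_{ik}$. As in the likelihood and parameter space of \citet{source}, the pairs $i=j$ are included.

An asterisk marks a true value. We take $U^*$ to have rank $d$, with largest singular value $\sigma$ and smallest singular value $\sigma_d$. Let $s^*=\|W^*\|_0\ge1$, and let $w$ and $w_{\min}$ be the largest and smallest nonzero entries of $W^*$.

A perturbation of $\theta^*$ is a triple $v=(\alpha,\omega,\Delta)\in\mathbb R^n\times\mathbb R^{n\times K}\times\mathbb R^{n\times d}$. Let the array $Jv$ be the derivative of $\Lambda$ at $\theta^*$ in the direction $v$. The relevant directions form the subspace
\[
\T=\{(\alpha,\omega,\Delta):\ \Delta_i^\top u_i^*=0\text{ for all }i,\ \ U^{*\top}\Delta\text{ is symmetric}\}.
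\]
The first constraint makes $\Delta$ tangent to the unit spheres. The second says that $\Delta$ is orthogonal to every infinitesimal rotation $U^*\Theta$ with $\Theta$ skew-symmetric.

\begin{prop}[Identifiability]\label{prop:id}
Let $S_k=\{i:W^*_{ik}>0\}$. Suppose that, for some $c_0>0$, the supports are balanced and overlapping in the following sense:
\begin{enumerate}
\item[(1)] Each row of $W^*$ has at least $c_0K$ zero and at least $c_0K$ nonzero entries, and each column has at least $c_0n$ zero entries.
\item[(2)] $\sum_{i\in S_k\cap S_{k'}}u_i^*u_i^{*\top}\succeq c_0\,U^{*\top}U^*$ for all $k,k'\in[K]$.
\end{enumerate}
Then there is $c_1>0$, depending only on $c_0$, such that every $v=(\alpha,\omega,\Delta)\in\T$ satisfies
\[
\|Jv\|_F^2\ge c_1\big(Kn\|\alpha\|_2^2+\sigma_d^2w_{\min}^2\|\omega\|_F^2+K\sigma_d^2w_{\min}^4\|\Delta\|_F^2\big).
\]
\end{prop}

In condition (1), the zero weights separate $a$ from the other parameters, and the nonzero weights make each position visible. Condition (2) prevents different layers from rotating independently. Note that (1) forces $s^*\ge c_0nK$.

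\section{Estimation}\label{sec:est}

Let $\bar y^{(k)}_{ij}=\bar y^{(k)}_{ji}$ be the average of $y^{(k)}_{ijl}$ over $l\in[m_{ij}]$. The loss of \citet{source} is
\[
\ell(\theta)=\sum_{k=1}^K\sum_{i\le j}\Big\{\log\big(1+e^{\Lambda^{(k)}_{ij}}\big)-\bar y^{(k)}_{ij}\Lambda^{(k)}_{ij}\Big\}.
\]
The operator $\mathrm{Truncate}(W,s)$ keeps the $s$ largest entries of $W$ and replaces the others by zero. Our results are unchanged if it also replaces negative entries by zero. Algorithm~\ref{alg} is their procedure, with their scaling of the three step sizes.

\begin{algorithm}[ht]
\caption{Projected gradient descent \citep{source}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: the data, an initial value $\theta^{(0)}$, a step size $\eta$ and a sparsity level $s$.
\FOR{$t=0,1,\dots$}
\STATE $a^{(t+1)}=a^{(t)}-\eta\,(4Kn)^{-1}\nabla_a\ell(\theta^{(t)})$;
\STATE $W^{(t+1)}=\mathrm{Truncate}\big(W^{(t)}-\eta\,(4\sigma^2w^2)^{-1}\nabla_W\ell(\theta^{(t)}),\,s\big)$;
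\STATE $U^{(t+1)}=U^{(t)}-\eta\,(2K\sigma^2w^4)^{-1}\nabla_U\ell(\theta^{(t)})$, with rows rescaled to unit length.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The three gradient updates are a single gradient step of size $\eta$ for the Euclidean norm
\begin{equation}\label{eq:norm}
\nn{v}^2=\sum_{i=1}^n\nn{v_i}^2,\qquad
\nn{v_i}^2=4Kn\alpha_i^2+4\sigma^2w^2\|\omega_i\|_2^2+2K\sigma^2w^4\|\Delta_i\|_2^2,
\end{equation}
where $v_i=(\alpha_i,\omega_i,\Delta_i)$ is the part of $v$ that belongs to node $i$.

\section{Theoretical Results}\label{sec:theory}

Fix $M_1>0$ and $0<C<1$. The parameter space $\Omega$ consists of the parameters with
\[
\max_i|a_i|\le \frac{M_1}4,\quad \max_i\|W_i\|_2^2\le \frac{M_1}2,\quad \|W\|_0<nK,\quad \max_{i,j,k}\Lambda^{(k)}_{ij}\le-(1-C)M_1 .
\]
Put
\[
\kappa_0=\frac{\sigma w^2}{\sigma_dw_{\min}^2},\qquad
\frac1{\bar m}=\max_i\frac1n\sum_j\frac1{m_{ij}},\qquad
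m_0=\max\Big\{\frac{\bar m}d,\ \min_{i,j}m_{ij}\Big\}.
\]
Let $\dist(U,U^*)$ be the minimum of $\|U-U^*R\|_F$ over orthogonal $R$, and let $R_t$ attain it for $U^{(t)}$. The error at step $t$ is $e_t=\sum_ie_{t,i}$, where
\[
e_{t,i}=2Kn(a_i^{(t)}-a_i^*)^2+\sigma^2w^2\|W_i^{(t)}-W_i^*\|_2^2+K\sigma^2w^4\|u_i^{(t)}-R_t^\top u_i^*\|_2^2 .
\]

Theorem~1 of \citet{source} makes the following claim, under the standing conventions that $\min_{i,j}m_{ij}=O(1)$ and that the extreme nonzero weights are comparable across topics. Suppose that $\theta^*\in\Omega$, that $s=\gamma s^*$ with $\gamma>1$, and that, for a small $C_1'$ and a large $C_2'$,
\begin{equation}\label{eq:oldhyp}
\begin{gathered}
e_0\le C_1'K\sigma^4w^4\kappa_0^{-4}e^{-2M_1},\qquad d\kappa_0^8e^{3M_1}=O(\sigma^2),\\
K\sigma_d^2\ge C_2'(w^2/w_{\min}^4)\max\{n/\bar m,\log n\}e^{CM_1}.
\end{gathered}
\end{equation}
Then, for $0<\rho<1/2$ and $\eta=\kappa_0^2(16-\rho)e^{M_1}/4$, with probability at least $1-K/n$,
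\begin{equation}\label{eq:old}
e_t\precsim\rho^te_0+\kappa_0^4e^{(1+C)M_1}\big[d\max\{n/\bar m,\log n\}+s^*\log(n)/\bar m\big].
\end{equation}
Section~\ref{sec:counter} refutes this claim. We replace \eqref{eq:oldhyp} by three assumptions.

\begin{ass}\label{ass:id}
For some $0<\lambda\le\kappa_0^{-2}$, we have $\|Jv\|_F^2\ge\lambda\nn{v}^2$ for all $v\in\T$.
\end{ass}

Such a $\lambda$ exists exactly when $J$ is injective on $\T$. Under the conditions of Proposition~\ref{prop:id}, we may take $\lambda=\min\{1,c_1/4\}\kappa_0^{-2}$. Define
\[
\mu=\lambda e^{-CM_1},\qquad \Gamma=\kappa_0+\sqrt d/w^2 .
\]

\begin{ass}\label{ass:init}
The rows of $U^{(0)}$ have unit length and, for a sufficiently small absolute constant $C_1>0$,
\[
e_0\le C_1\mu^4\sigma^4w^4/\Gamma^2,\qquad \max_ie_{0,i}\le C_1\mu^2\sigma^2w^4 .
\]
\end{ass}

The initial value may depend on the data. The second inequality prevents its error from concentrating on a few nodes.

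\begin{ass}\label{ass:snr}
For a sufficiently large absolute constant $C_2$,
\[
\mu^6\sigma^2w^4\ge C_2\Gamma^2\big(Kd^2/\bar m+\log n\big).
\]
\end{ass}

Since $\sigma^2\ge n/d$, this holds for large $n$ when $d$, $K$, $w$, $\kappa_0$ and $\mu$ are fixed, even if every $m_{ij}$ equals one.

\begin{thm}\label{thm:main}
Let $\theta^*\in\Omega$, and let Assumptions~\ref{ass:id}--\ref{ass:snr} hold. Run Algorithm~\ref{alg} with $\eta=1$ and any $s\ge s^*$, and put $\rho=1-\mu/64$. With probability at least $1-K/n$, for all $t\ge0$,
\begin{equation}\label{eq:new}
e_t\precsim\rho^te_0+\lambda^{-2}e^{2CM_1}\big(dn/\bar m+s^*/m_0+\log n\big).
\end{equation}
In particular, \eqref{eq:old} holds with this $\rho$ if $\lambda^{-1}=O(\kappa_0^2)$ and $\bar m/m_0=O(\log n)$.
\end{thm}

The first of the last two conditions is supplied by Proposition~\ref{prop:id} with $c_0$ fixed. The second holds if $d=O(\log n)$, and also if the $m_{ij}$ are within a factor $O(\log n)$ of one another. For sparser weights, \eqref{eq:new} applies with whatever $\lambda$ is available.

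Three observations make the proof short. First, in the norm \eqref{eq:norm} a gradient step is close to one linear map, which contracts on $\T$. Applied to the whole error, this gives convergence, with no separate recursions for $a$, $W$ and $U$. Applied to the error at one node, it shows that the node stays accurate. Second, when every node is accurate, truncation removes only entries whose true value is zero, so it cannot increase the error. Third, the constraints of $\Omega$ at $i=j$ force $|\Lambda^{*(k)}_{ij}|\le CM_1$. The squared inverse curvature of the logistic loss is thus $O(e^{2CM_1})$, which is already within the factor $e^{(1+C)M_1}$ of \eqref{eq:old}. Hence we need no concentration bound that adapts to small variances. The spectral norm of the noise enters only a remainder term, where a crude bound suffices.

The hypotheses take a simple form when the model constants are bounded.

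\begin{cor}\label{cor}
Let $\theta^*\in\Omega$ satisfy the conditions of Proposition~\ref{prop:id}, with $d$, $K$, $M_1$, $\kappa_0$, $1/w$ and $1/c_0$ at most $B$. There is $B'$, depending only on $B$, with the following property. Suppose that $n\ge B'$, $U^{(0)}$ has unit rows, $\max_ie_{0,i}\le n/B'$, $\eta=1$ and $s\ge s^*$. Then, with probability at least $1-K/n$, for all $t\ge B'\log n$,
\[
\|a^{(t)}-a^*\|_2^2+\|W^{(t)}-W^*\|_F^2+\dist^2(U^{(t)},U^*)\le B'\Big(\frac1{\bar m}+\frac{\log n}n\Big).
\]
\end{cor}

For bounded $\bar m$, this is smaller by a factor $\log n$ than the error that \eqref{eq:old} would give.

\section{Counterexamples}\label{sec:counter}

All the examples come from one design. Fix any $C_1',C_2'>0$, $d\ge1$ and $M_1\ge8$, and take $C=3/4$ and $\gamma=5/4$. Fix a multiple $K$ of $6$ with $K\ge de^{2M_1}/C_1'$, and let $n\to\infty$ through multiples of $3d$. Split the nodes into three equal groups, numbered $0,1,2$. Within each group, let $u_i^*$ run equally often through the coordinate vectors of $\mathbb R^d$. Set
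\[
a_i^*=-\frac{M_1}4,\qquad w^2=\frac{M_1}{4K},\qquad
W^*_{ik}=\begin{cases}0,&\text{if $i$ is in group $k\bmod 3$},\\ w,&\text{otherwise.}\end{cases}
\]
Let $m_{11}=1$, and let all other $m_{ij}$ equal a constant $m$.

Then $\theta^*\in\Omega$, $\sigma^2=\sigma_d^2=n/d$ and $\kappa_0=1$, and Proposition~\ref{prop:id} applies with $c_0=1/3$. Since $n/\bar m\le n/m+1$, the last two conditions in \eqref{eq:oldhyp} hold for a large fixed $m$ and all large $n$. The first condition bounds $e_0$ by a fixed multiple of $n^2$, and the statistical term in \eqref{eq:old} is $O(n\log n)$. In this section, constants may depend on everything except $n$ and $t$.

\begin{prop}\label{prop:counter}
For large $n$, each of the following occurs with $\theta^*\in\Omega$ and \eqref{eq:oldhyp} satisfied. Here $c_2>0$ is a constant.
\begin{enumerate}
\item[(a)] After a small fraction of the rows of $W^*$ is set to zero, there are two values of $U^*$ and a common initial value such that, for any $\eta$ and $t$, we have $e_t\ge c_2n^2$ with probability at least $1/2$ under one of the two.
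\item[(b)] There is an initial value in $\Omega$ such that $e_t\ge c_2n^2$ for all $t$, all $\eta$ and all data.
\item[(c)] For any fixed $\eta$, there is an initial value that is wrong only in $a_1$ such that $e_t\ge c_2n^2$ for all $t\le c_2\sqrt n$ and all data.
\item[(d)] Let $\eta$ be as in the original claim, and start from $(a^*+\epsilon 1_n,W^*,U^*)$ with a small fixed $\epsilon>0$. Then $e_0=2K\epsilon^2n^2$, and $e_1\ge(e^{M_1/4}/6-1)^2e_0$ with probability tending to one.
\end{enumerate}
\end{prop}

At $t=\lfloor c_2\sqrt n\rfloor$, the right side of \eqref{eq:old} is $O(n\log n)$ for any fixed $\rho<1$. So each of (a)--(c) refutes the original claim. Part (a) shows that an identifiability assumption is missing. Parts (b) and (c) show that, even with such an assumption, the original condition on $e_0$ is not enough. Part (d) shows that the original step size is incompatible with a constant in \eqref{eq:old} that is uniform in $M_1$, even when every node starts accurately.

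\section{Discussion}

The statistical error proposed by \citet{source} is attained by their algorithm under the conditions of Theorem~\ref{thm:main}, although not under the conditions they state. The examples explain why identifiability, initialization and step size all need attention. They do not show that our assumptions or our contraction factor are the best possible, and the powers of $\mu$ and $\Gamma$ may well be reducible. We also leave open whether a spectral initial value satisfies Assumption~\ref{ass:init}.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Proposition~\ref{prop:id}}

In this section we drop the asterisks, and constants depend only on $c_0$. Let $F_k$ have rows $\omega_{ik}u_i+W_{ik}\Delta_i$, so that
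\[
(Jv)^{(k)}=\alpha1_n^\top+1_n\alpha^\top+F_kZ_k^\top+Z_kF_k^\top .
\]
For $i,j\notin S_k$, the $(i,j)$ entry is $\alpha_i+\alpha_j$. The squares of these entries sum to at least $2(n-|S_k|)\sum_{i\notin S_k}\alpha_i^2$. Summing over $k$ and using (1) gives $2c_0^2Kn\|\alpha\|_2^2\le\|Jv\|_F^2$. It follows that $\sum_k\|F_kZ_k^\top+Z_kF_k^\top\|_F^2\precsim\|Jv\|_F^2$.

The next step is the infinitesimal form of the Procrustes inequality of \citet{tu}. Choose a skew-symmetric $\Theta_k$ that minimizes the Frobenius norm of $D_k=F_k-Z_k\Theta_k$. Then $Z_k^\top D_k$ is symmetric, and replacing $F_k$ by $D_k$ does not change $F_kZ_k^\top+Z_kF_k^\top$. By (2) with $k'=k$,
\[
\|F_kZ_k^\top+Z_kF_k^\top\|_F^2=2\|D_kZ_k^\top\|_F^2+2\|Z_k^\top D_k\|_F^2\ge2c_0\sigma_d^2w_{\min}^2\|D_k\|_F^2 .
\]
Row $i$ of $D_k$ is the sum of the orthogonal vectors $\omega_{ik}u_i$ and $W_{ik}(\Delta-U\Theta_k)_i$. With $b_k=\|(\Delta-U\Theta_k)_{S_k}\|_F$, we obtain
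\[
\sigma_d^2w_{\min}^2\|\omega\|_F^2+\sigma_d^2w_{\min}^4\sum_kb_k^2\precsim\|Jv\|_F^2 .
\]

It remains to show that $K\|\Delta\|_F^2\precsim\sum_kb_k^2$. Let $k'$ minimize $b_{k'}$. By (2) and the triangle inequality on the rows in $S_k\cap S_{k'}$,
\[
\sqrt{c_0}\,\|U(\Theta_k-\Theta_{k'})\|_F\le b_k+b_{k'}\le2b_k .
\]
Hence $\|(\Delta-U\Theta_{k'})_{S_k}\|_F\precsim b_k$. Every node lies in at least $c_0K$ supports, so $K\|\Delta-U\Theta_{k'}\|_F^2\precsim\sum_kb_k^2$. Finally, $\|\Delta\|_F\le\|\Delta-U\Theta_{k'}\|_F$ because $\Delta$ is orthogonal to $U\Theta_{k'}$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\subsection{The gradient}

We will use the bounds $1\le\sigma^2\le n\le d\sigma^2$, $\|Z_k^*\|_{op}\le\sigma w$, $1/\sigma_d\le\Gamma/\sigma$ and $\mu\le1\le\Gamma$. Since $\theta^*\in\Omega$, we have $(W_{ik}^*)^2=\Lambda^{*(k)}_{ii}-2a_i^*\le(C-1/2)M_1$. Therefore
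\begin{equation}\label{eq:range}
0\ge\Lambda^{*(k)}_{ij}\ge-M_1/2-w^2\ge-CM_1,\qquad \mu w^2\le CM_1e^{-CM_1}\le1 .
\end{equation}

For any triple $\theta$, not necessarily with unit rows, define a linear map $L=L(\theta)$ from perturbations $v=(\alpha',\omega',\Delta')$ to arrays by
\[
(Lv)^{(k)}_{ij}=\alpha_i'+f_{ik}^\top z_{jk},\qquad f_{ik}=\omega'_{ik}u_i+W_{ik}\Delta_i' .
\]
The derivative of $\Lambda$ at $\theta$ is $v\mapsto Lv+(Lv)^\top$. In particular, $Jv=L_*v+(L_*v)^\top$ with $L_*=L(\theta^*)$. The slice $(Lv)_i=L_iv_i$ depends only on $v_i$, so $L$ is block diagonal. Operator norms and adjoints, the latter written $\dagger$, refer to the norm \eqref{eq:norm}. By the Cauchy--Schwarz inequality,
\[
\|L_{*i}v_i\|_F\le\sqrt{Kn}\,|\alpha_i'|+\sigma w\|\omega_i'\|_2+\sqrt K\sigma w^2\|\Delta_i'\|_2\le\nn{v_i},
\]
so $\|L_*\|_{op}\le1$ and $\|J\|_{op}\le2$.

Let $\nu_{ij}=1$ for $i\ne j$ and $\nu_{ii}=2$, and define the symmetric arrays
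\[
G^{(k)}_{ij}=\nu_{ij}\{\psi(\Lambda^{(k)}_{ij})-\bar y^{(k)}_{ij}\},\qquad
E^{(k)}_{ij}=\nu_{ij}\{\bar y^{(k)}_{ij}-\psi(\Lambda^{*(k)}_{ij})\}.
\]
The derivative of $\ell$ in the direction $v$ is $\langle G,Lv\rangle$. Thus, with $\eta=1$, the algorithm moves $\theta$ to $\theta-L^\dagger G$, and then truncates and normalizes.

\subsection{The noise}

Let $\xi=L_*^\dagger E$ be the score at the truth. For each node, let $X_i\in\mathbb R^{1+Kd}$ consist of $(Kn)^{-1/2}\sum_{j,k}E^{(k)}_{ij}$ and the vectors $(\sigma w)^{-1}(E^{(k)}Z_k^*)_i$, $k\in[K]$.

\begin{lem}\label{lem:noise}
With probability at least $1-K/n$, we have $\max_k\|E^{(k)}\|_{op}\le6\sqrt n$,
\[
\nn{\xi}^2\precsim dn/\bar m+s^*/m_0+\log n,\qquad \max_i\|X_i\|_2^2\precsim Kd/\bar m+\log n .
\]
\end{lem}

\begin{proof}
Hoeffding's lemma states that $\mathbb Ee^{q(y-\mathbb Ey)}\le e^{q^2/8}$ for real $q$ and any random variable $y\in[0,1]$ \citep{hoeffding}. By independence, every fixed array $A$ satisfies
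\begin{equation}\label{eq:mgf}
\mathbb Ee^{\langle E,A\rangle}\le\exp\Big\{\frac12\sum_{i,j,k}(A^{(k)}_{ij})^2/m_{ij}\Big\}.
\end{equation}
In particular, $|p^\top E^{(k)}p|>3\sqrt n$ has probability at most $2e^{-9n/2}$ for a unit vector $p$. The unit sphere has a $1/4$-net of at most $9^n$ points, and the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net \citep[Sections 4.2 and 4.4]{vershynin}. So the first bound fails with probability at most $2Ke^{-2n}$.

For the other bounds we use the Gaussian averaging argument of \citet{hkz}. Let $V$ be a linear map from a Euclidean space to arrays with $\|V\|_{op}^2\le2$, and write $(Vv)^{(k)}_{ij}=\langle b_{ijk},v\rangle$. In orthonormal coordinates, $\Sigma=\sum_{i,j,k}b_{ijk}b_{ijk}^\top/m_{ij}$ satisfies $0\preceq\Sigma\preceq2I$. Take $A=Vg/2$ in \eqref{eq:mgf} and average over a standard Gaussian vector $g$. This gives
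\[
\mathbb Ee^{\|V^\dagger E\|^2/8}\le\det(I-\Sigma/4)^{-1/2}\le e^{\tr\Sigma/4}.
\]
Hence $\|V^\dagger E\|^2\le2\tr\Sigma+32\log n$ except with probability $n^{-4}$.

For $\xi$, take $V=L_*$. Then
\[
\nn{b_{ijk}}^2=\frac1{4Kn}+\frac{(u_i^{*\top}z_{jk}^*)^2}{4\sigma^2w^2}+\frac{(W_{ik}^*W_{jk}^*)^2}{2K\sigma^2w^4}
\le\frac1{K\sigma^2}+1\{W^*_{jk}\ne0\}\frac{(u_i^{*\top}u_j^*)^2}{\sigma^2}.
\]
For each $j$, the sum $\sum_i(u_i^{*\top}u_j^*)^2/(\sigma^2m_{ij})$ is at most $d/\bar m$ and at most $1/\min_{i}m_{ij}$. Thus $\tr\Sigma\le dn/\bar m+s^*/m_0$.

For $X_i$, let $V$ send $(v_0,v_1,\dots,v_K)\in\mathbb R\times(\mathbb R^d)^K$ to the array whose slice $i$ has entries $v_0/\sqrt{Kn}+v_k^\top z_{jk}^*/(\sigma w)$ and whose other slices vanish. Then $\|V\|_{op}^2\le2$ and $\|b_{ijk}\|_2^2\le2/\sigma^2$, so $\tr\Sigma\le2Kd/\bar m$.

The total failure probability is at most $2Ke^{-2n}+(n+1)n^{-4}\le K/n$.
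\end{proof}

From now on we work on this event, and the argument is deterministic. Let $c\in(0,1/2)$ be a small absolute constant, to be fixed in Lemma~\ref{lem:step}. No implied constant depends on $c$. Put
\[
r=c\mu\sigma w^2,\qquad \bar r=c\mu r\sigma/\Gamma,\qquad
\B=\{x:\ \max_i\nn{x_i}\le r,\ \nn{x}\le\bar r\}.
\]
If $C_2$ is large enough in terms of $c$, Assumption~\ref{ass:snr} gives
\begin{equation}\label{eq:small}
\Gamma/\sigma\le c\mu,\qquad \max_i\|X_i\|_2\le c\mu r,\qquad \nn{\xi}\le c\mu\bar r .
\end{equation}
Indeed, $\Gamma^2/\sigma^2\precsim\mu^6w^4/C_2\le\mu^4/C_2$ by \eqref{eq:range}, and $\|X_i\|_2^2\precsim\mu^6\sigma^2w^4/C_2$. Also, $s^*/m_0\le nKd/\bar m$ yields $\nn{\xi}^2\precsim\sigma^2(Kd^2/\bar m+\log n)\le\mu^6\sigma^4w^4/(C_2\Gamma^2)$.

\subsection{The gradient near the truth}

\begin{lem}\label{lem:pert}
Let $x\in\B$ and $L=L(\theta^*+x)$. Then
\begin{enumerate}
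\item[(i)] $\|L-L_*\|_{op}\precsim c\mu$;
\item[(ii)] $\sum_k\{(Lv)^{(k)}_{ij}\}^2\precsim\nn{v_i}^2/\sigma^2$ for all $v$, $i$ and $j$;
\item[(iii)] $\nn{L^\dagger E-\xi}\precsim c\mu\nn{x}$ and $\max_i\nn{(L^\dagger E)_i}\precsim c\mu r$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=(\alpha,\omega,\Delta)$ and $v=(\alpha',\omega',\Delta')$. From $\nn{x_i}\le r$ we get $\|u_i\|_2\le2$ and $|W_{ik}|\le2w$. The matrix $H_k=Z_k-Z_k^*$ has rows $\omega_{ik}u_i+W_{ik}^*\Delta_i$, and $f_{ik}-f_{ik}^*=\omega'_{ik}\Delta_i+\omega_{ik}\Delta_i'$. Stack the $f_{ik}$ into $f_i\in\mathbb R^{Kd}$. The weights in \eqref{eq:norm} give
\begin{equation}\label{eq:basic}
\Big(\sum_k\|H_k\|_F^2\Big)^{1/2}\precsim\frac{\nn{x}}{\sigma w},\qquad
\|f_i\|_2\precsim\frac{\nn{v_i}}{\sigma w},\qquad
\|f_i-f_i^*\|_2\precsim\frac{\nn{x_i}}{\sigma w^2}\cdot\frac{\nn{v_i}}{\sigma w}.
\end{equation}
The $k$th column of $(L_i-L_{*i})v_i$ is
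\begin{equation}\label{eq:diff}
H_kf_{ik}+Z_k^*(f_{ik}-f_{ik}^*).
\end{equation}
Hence $\|L_i-L_{*i}\|_{op}\precsim\nn{x}/(\sigma w)^2+\nn{x_i}/(\sigma w^2)\le2c\mu$, which proves (i). The sum in (ii) is $O(K\alpha_i'^2+w^2\|f_i\|_2^2)$, so (ii) follows from \eqref{eq:basic} and $\sigma^2\le n$.

For (iii), pair \eqref{eq:diff} with the slice $E_i$ and use \eqref{eq:basic}. This gives
\[
\nn{(L^\dagger E-\xi)_i}\precsim\beta_i+\frac{\|X_i\|_2}{\sigma w^2}\nn{x_i}\le\beta_i+c\mu\nn{x_i},\qquad
\beta_i^2=\frac1{(\sigma w)^2}\sum_k\|(E^{(k)}H_k)_i\|_2^2 .
\]
By Lemma~\ref{lem:noise}, \eqref{eq:small} and \eqref{eq:basic},
\[
\|\beta\|_2\precsim\frac{\sqrt n\,\nn{x}}{(\sigma w)^2}\le\frac{\Gamma\nn{x}}\sigma\le c\mu\min\{\nn{x},r\}.
\]
Finally, $\langle\xi_i,v_i\rangle$ is the inner product of $X_i$ with $(\sqrt{Kn}\,\alpha_i',\sigma wf_i^*)$, so $\nn{\xi_i}\precsim\|X_i\|_2\le c\mu r$. Both parts of (iii) follow.
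\end{proof}

\subsection{One step of the algorithm}

The \emph{aligned error} of an iterate $\theta$ is $(a-a^*,W-W^*,UR^\top-U^*)$, where $R$ attains $\dist(U,U^*)$.

\begin{lem}\label{lem:step}
Let $c$ be sufficiently small. If $U$ has unit rows and the aligned error $x$ of $\theta$ lies in $\B$, then the aligned error $x^+$ of the next iterate lies in $\B$, and
\[
\nn{x^+}\le(1-\mu/64)\nn{x}+2\nn{\xi}.
\]
\end{lem}

\begin{proof}
The algorithm commutes with orthogonal transformations of $U$, so we may take $R=I$. Then $x=\theta-\theta^*=(\alpha,\omega,\Delta)$, and the first-order condition for the optimality of $R$ says that $U^{*\top}\Delta$ is symmetric. Let $x^{[i]}$ agree with $x$ at node $i$ and vanish at all other nodes.

\medskip\noindent\emph{Step 1: a linear contraction.}
Let $\bar L$ be the average of $L$ over the segment from $\theta^*$ to $\theta$. It inherits (i) and (ii) of Lemma~\ref{lem:pert}, and
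\[
\delta:=\Lambda-\Lambda^*=\bar Lx+(\bar Lx)^\top .
\]
By (ii) and \eqref{eq:range}, every entry of $\delta$ is $O(r/\sigma)=O(c)$, and hence at most $\log2$ in absolute value. Since $e^{-|q|}/4\le\psi'(q)\le1/4$, the mean value theorem and \eqref{eq:range} give $G=P\circ\delta-E$ for a symmetric array $P$ with entries in $[e^{-CM_1}/8,1/2]$. Define
\[
Qv=L_*^\dagger(P\circ Jv),\qquad\text{so that}\qquad\langle v',Qv\rangle=\tfrac12\langle Jv',P\circ Jv\rangle .
\]
Then $Q$ is self-adjoint and $0\preceq Q\preceq I$. For $v\in\T$, Assumption~\ref{ass:id} gives
\[
\nn{v-Qv}^2\le\nn{v}^2-\langle v,Qv\rangle\le(1-\mu/16)\nn{v}^2 .
\]
We claim that, as a consequence,
\begin{equation}\label{eq:contract}
\nn{v-Qv}\le\{1-\mu/32+O(c\mu)\}\nn{v}\qquad\text{for }v=x,\,x^{[1]},\dots,x^{[n]} .
\end{equation}
As $\|I-Q\|_{op}\le1$, it suffices to show that each such $v$ is within $O(c\mu)\nn{v}$ of $\T$.

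Because $u_i$ and $u_i^*$ are unit vectors, $\Delta_i^\circ=\Delta_i+\frac12\|\Delta_i\|_2^2u_i^*$ is the projection of $\Delta_i$ orthogonal to $u_i^*$. Replacing $\Delta_i$ by $\Delta_i^\circ$ changes $x_i$ by at most $c\mu\nn{x_i}$, since $\|\Delta_i\|_2\le c\mu$. The matrix $U^{*\top}\Delta^\circ$ is still symmetric, which settles the case $v=x$. For $v=x^{[i]}$, we make the same replacement and then subtract the projection onto the infinitesimal rotations $U^*\Theta$, whose rows are also tangent. This projection has norm at most $\nn{x_i}/\sigma_d\le c\mu\nn{x_i}$, because $\|(U^*\Theta)_i\|_2\le\|\Theta\|_F\le\|U^*\Theta\|_F/\sigma_d$. This proves \eqref{eq:contract}.

\medskip\noindent\emph{Step 2: the gradient step.}
Before truncation and normalization, the new error is
\[
\tilde x=x-L^\dagger(P\circ\delta)+L^\dagger E .
\]
By (i), $\|\delta-Jx\|_F\precsim c\mu\nn{x}$. At a single node,
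\[
(\delta-Jx^{[i]})_i=(\bar L_i-L_{*i})x_i+\{(\bar Lx)^\top-(L_*x^{[i]})^\top\}_i .
\]
The first term has norm $O(c\mu r)$ by (i). The second has norm $O(\nn{x}/\sigma)=O(c\mu r)$, by summing (ii) over its first node index. Using (i) once more to replace $L^\dagger$ by $L_*^\dagger$, we get
\[
\nn{L^\dagger(P\circ\delta)-Qx}\precsim c\mu\nn{x},\qquad
\nn{\{L^\dagger(P\circ\delta)-Qx^{[i]}\}_i}\precsim c\mu r .
\]
Now apply \eqref{eq:contract} to $x$ and to $x^{[i]}$, and use (iii). With $\rho_0=1-\mu/32+O(c\mu)$, which is less than one for small $c$,
\begin{equation}\label{eq:pre}
\nn{\tilde x}\le\rho_0\nn{x}+\nn{\xi},\qquad \max_i\nn{\tilde x_i}\le\rho_0r .
\end{equation}

\medskip\noindent\emph{Step 3: truncation and normalization.}
Since $\mu\le\kappa_0^{-2}\le w_{\min}/w$, each updated weight is within $r/(2\sigma w)=c\mu w/2<w_{\min}/2$ of its true value. The $s^*$ largest updated weights are therefore those on the true support. As $s\ge s^*$, truncation can only replace an entry by its true value, zero.

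Each updated position $\tilde u_i$ is within $c\mu$ of $u_i^*$, so $\|\tilde u_i\|_2\ge1-c\mu$. The identity
\[
\|\tilde u_i-u_i^*\|_2^2=(\|\tilde u_i\|_2-1)^2+\|\tilde u_i\|_2\,\big\|\tilde u_i/\|\tilde u_i\|_2-u_i^*\big\|_2^2
\]
shows that normalization multiplies its error by at most $(1-c\mu)^{-1/2}\le1+c\mu$. Take $c\le1/128$ small enough that $(1+c\mu)\rho_0\le1-\mu/64$. By \eqref{eq:small} and \eqref{eq:pre}, the error $\hat x$ after both operations satisfies
\[
\nn{\hat x}\le(1-\mu/64)\nn{x}+2\nn{\xi}\le\bar r,\qquad \max_i\nn{\hat x_i}\le(1-\mu/64)r .
\]

\medskip\noindent\emph{Step 4: realignment.}
Let $R$ be optimal for the new positions $\hat U$. Then $\nn{x^+}\le\nn{\hat x}$, and
\[
\sigma_d\|R-I\|_F\le\|U^*R-U^*\|_F\le2\|\hat U-U^*\|_F .
\]
Therefore $\nn{x_i^+}\le\nn{\hat x_i}+2\bar r/\sigma_d\le(1-\mu/64)r+2c\mu r\le r$.
\end{proof}

\subsection{Completion of the proofs}

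The aligned error $x^{(t)}$ of the $t$th iterate satisfies $2e_{t,i}\le\nn{x_i^{(t)}}^2\le4e_{t,i}$. With $C_1\le c^4/4$, Assumption~\ref{ass:init} gives $x^{(0)}\in\B$. By Lemma~\ref{lem:step} and induction,
\[
\nn{x^{(t)}}\le\rho^t\nn{x^{(0)}}+128\nn{\xi}/\mu\qquad\text{for all }t\ge0 .
\]
Squaring and applying Lemma~\ref{lem:noise} proves \eqref{eq:new}. The last assertion of Theorem~\ref{thm:main} follows because $2C\le1+C$.

For Corollary~\ref{cor}, let constants depend on $B$. By Proposition~\ref{prop:id}, the quantities $\mu$, $\Gamma$, $w$ and $\sigma^2/n$ are bounded above and away from zero. Since $e_0\le n^2/B'$, Assumptions~\ref{ass:init} and~\ref{ass:snr} hold for large $B'$, and $\rho^te_0\le1$ for $t\ge B'\log n$. Then \eqref{eq:new} gives $e_t\precsim n/\bar m+\log n$, and we divide by $n$. \qed

\section{Proof of Proposition~\ref{prop:counter}}

(a) Set the rows of $W^*$ in a set $N$ of $\lfloor\epsilon n\rfloor$ nodes to zero, where $0<\epsilon\le1/(2d)$. Let $U'$ be $U^*$ with the rows in $N$ negated. The parameters $(a^*,W^*,U^*)$ and $(a^*,W^*,U')$ lie in $\Omega$, have the same singular values, and give the data the same law. The matrix $U^{*\top}U'$ is diagonal and nonnegative, so $\dist^2(U',U^*)=4|N|$. Start the algorithm at the first parameter. For small $\epsilon$, conditions \eqref{eq:oldhyp} hold whichever parameter is true. By the triangle inequality, $U^{(t)}$ is at distance at least $|N|^{1/2}$ from one of $U^*$ and $U'$. So, under one of the two parameters, $e_t\ge K\sigma^2w^4|N|$ with probability at least $1/2$.

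\medskip\noindent
(b) Start from $\theta^*$ with the first column of $W^*$ replaced by zero. This point is in $\Omega$, and $e_0=(2d/3)\sigma^4w^4$ satisfies \eqref{eq:oldhyp} by the choice of $K$. The derivative $\partial\ell/\partial W_{i1}=\sum_jG^{(1)}_{ij}W_{j1}u_i^\top u_j$ vanishes whenever that column is zero. The column therefore remains zero, and $e_t\ge e_0$ for all $t$.

\medskip\noindent
(c) Start from $\theta^*$ with $a_1^*$ decreased by $\epsilon\sqrt n$. Then $e_0=2K\epsilon^2n^2$ satisfies \eqref{eq:oldhyp} for small $\epsilon$. At every parameter value, $|\partial\ell/\partial a_1|=|\sum_{j,k}G^{(k)}_{1j}|\le2Kn$, so one step moves $a_1$ by at most $\eta/2$. Hence $e_t\ge e_0/4$ for $t\le\epsilon\sqrt n/\eta$.

\medskip\noindent
(d) Take $\epsilon\le1/3$ small enough for \eqref{eq:oldhyp}. At the initial value $\Lambda=\Lambda^*+2\epsilon$, so by \eqref{eq:range} every entry of $G$ has mean at least $\epsilon e^{-3M_1/4}/4$. The first step decreases the average of the $a_i$ by $\eta/4$ times the average entry of $G$, and the variance of the latter average tends to zero. Since $\eta>3e^{M_1}$, the decrease exceeds $\epsilon e^{M_1/4}/6$ with probability tending to one. As $e^{M_1/4}>6$, on that event
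\[
e_1\ge2Kn\|a^{(1)}-a^*\|_2^2\ge2Kn^2\epsilon^2(e^{M_1/4}/6-1)^2 ,
\]
which is the stated bound. \qed

\end{document}
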